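\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{\bf Bounded Information and Average Effects\\ in Probit Panels with a Time Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study average effects in the fixed-effects probit model with a linear time trend and known coefficients. The information about each fixed effect stays bounded as the number of periods $T$ grows. We show that, when the other covariates take finitely many values, the bias can nevertheless be made as small as $e^{-cT^2}$ with no restriction on the fixed effects, and as small as $e^{-cT^2\log T}$ if they are bounded. For such covariates, $n$ units and $T\ge\sqrt{\log n}$, the minimax rate with bounded fixed effects is $n^{-1/2+o(1)}$. With unrestricted fixed effects a polynomial rate is attainable, but at an unobserved index value no estimator beats $n^{-1/4-o(1)}$, however long the panel. The link matters. In a class of analytic links with logistic-type tails, an infinite trending panel identifies every fixed-effect distribution if and only if the link is not a rational function of $e^{-u}$. The logit model fails this condition.
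\end{abstract}

\noindent{\bf Keywords:} Panel data, probit, time trend, operator inversion, minimax rates

\smallskip
\noindent{\bf JEL classification code:} C14, C23, C25

\section{Introduction}

Binary choice models with fixed effects often include a time trend. Unit $i$ then has outcome one in period $t$ with probability $F(A_i+\gamma t+Z_{it})$, where $A_i$ is the fixed effect and $Z_{it}$ is the contribution of the other regressors. The trend changes what a long panel can reveal. Under the probit or logit link every unit eventually stops changing its outcome, so $A_i$ cannot be estimated consistently even as $T\to\infty$.

\citet{BDPW}, henceforth BDPW, point out that average effects may remain estimable when the $A_i$ are not. They call this situation regime (C), and propose approximate operator inversion (AOI), which works with the distribution of $A_i$. They prove that its bias is $O(\rho^T)$ in a model without covariates, under analyticity and compact support. Their example of regime (C) is a triangular array with shrinking covariate variation and compact support, for which they obtain a bias of order $e^{-c\sqrt T}$. They do not bound the variance.

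We ask how much can be achieved in regime (C), and answer for the trend model, whose design does not change with $T$. Let $F$ be the probit link, let the coefficients be known, and let $Z_{it}$ take finitely many values.

\begin{enumerate}[(A)]
\item \textbf{Bounded fixed effects.} The bias can be reduced to $e^{-cT^2\log T}$. Once $T$ exceeds a multiple of $(\log n/\log\log n)^{1/2}$, average choice probabilities can be estimated at rate $n^{-1/2+O(1/\log\log n)}$. Observing every $A_i$ would not improve the exponent $1/2$.
\item \textbf{Unrestricted fixed effects.} The bias can be reduced to $e^{-cT^2}$, uniformly over all distributions on $\R$, and a polynomial rate in $n$ is attainable when $T\ge\sqrt{\log n}$. At an index value that is not observed, the minimax error is at least $n^{-1/4-o(1)}$ for every $T$.
\end{enumerate}

AOI stopped after $n-1$ iterations attains both upper bounds if the true density is at most a constant times the prior. The bias bounds also hold with high probability for independent bounded covariates with bounded densities.

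These conclusions do not follow from smoothness of the link. With logistic errors, a trend and unrestricted fixed effects, the same average effects need not be identified even when $T=\infty$. We determine exactly which links share this failure, within a class of analytic links with logistic-type tails. Adding an arbitrarily small uniform shock to the logistic error removes it.

\paragraph{Related literature.}
AOI grew out of \citet{Bonhomme} and \citet{DW}. The closest work on how identified sets shrink with $T$ is \citet{CFHN} and \citet{DDL}. The first paper obtains exponential rates for discrete regressors under time homogeneity and bounded effects, and for logit models. The second derives sharp logit bounds from a moment problem, and shows that they shrink exponentially when the index varies within a fixed small range. Neither rate covers a trending index. \citet{PW} and \citet{BLM} compute bounds at a given $T$ for general links. \citet{LK} give minimax rates for binomial mixtures, where the information per unit grows with the number of trials. We know of no earlier large-$T$ identification result or rate for the trending probit model with unrestricted fixed effects. Our ranking of the two links is opposite to the one \citet{Chamberlain} found for slope coefficients.

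Several of our tools are classical. The passage between estimation of a linear functional and a modulus of continuity follows \citet{DL}. We also use a construction of \citet{Pommerenke}, sign-change counting as in \citet{Karlin}, and standard bounds for Landweber iteration \citep{EHN}. The connection between logit mixtures and moment problems goes back to \citet{CH}. The main new step is an inequality that recovers a transform of the mixing distribution from pairs of late periods (Lemma~\ref{lem:local}).

\paragraph{Roadmap.}
Section~\ref{sec:setup} gives the model and an example. Section~\ref{sec:pairs} sets up the inversion. Section~\ref{sec:theory} states the upper and lower bounds, Section~\ref{sec:links} treats other links, and Section~\ref{sec:conclusion} lists what remains open. Proofs are in the Appendix.

\section{Setup and motivating example}\label{sec:setup}

\subsection{Model and average effects}

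We observe $n$ independent copies of $(Y,X)$, where
\[
Y_t=\mathbf 1\{A+X_t\ge U_t\},\qquad t=1,\dots,T .
\]
The $U_t$ are i.i.d.\ with distribution function $F$ and independent of $(X,A)$. As in BDPW, common coefficients are treated as known, so $X_t$ is a scalar index. The fixed effect lies in $\mathcal A\subset\R$, and its distribution $\pi_0(\cdot\,|\,x)$ given $X=x$ is otherwise arbitrary. The likelihood is
\[
f(y\,|\,x,\alpha)=\prod_{t=1}^T F(\alpha+x_t)^{y_t}\{1-F(\alpha+x_t)\}^{1-y_t}.
\]
The target is the average choice probability at an index value $x_*$,
\[
\mu_0=\E[\mu(A)],\qquad \mu(\alpha)=F(\alpha+x_*).
\]
Until Section~\ref{sec:links}, $F=\Phi$ is the standard normal distribution function, with density $\phi$.

\begin{assumption}\label{ass:trend}
$X_t=\gamma t+Z_t$, where $\gamma>0$ and $|Z_t|\le K$ for all $t$.
\end{assumption}

\begin{assumption}\label{ass:discrete}
The $Z_t$ take values in a fixed set with $d<\infty$ elements.
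\end{assumption}

A negative trend is handled by relabeling the outcomes. Assumption~\ref{ass:discrete} allows any time pattern, including staggered treatment and no covariates at all. It is imposed only where stated.

Under Assumption~\ref{ass:trend} the Fisher information about $\alpha$ is summable over $t$. Moreover, the event that $Y_t=1$ for all $t\ge1$ has positive probability under every $\alpha$. No estimator of $\alpha$ can therefore be consistent at two different values.

\subsection{A pure trend}

Let $X_t=\gamma t$ and $x_*=0$, so that $\mu_0$ is the mean outcome with the trend removed. The mean outcomes in single periods reveal the function $x\mapsto\E[\Phi(A+x)]$ at $\gamma,2\gamma,\dots$, and this does not determine $\mu_0$. Indeed, Fourier inversion shows that $e^{-x^2/4}\sin(\pi x/\gamma)/x$ equals $\int\Phi(\alpha+x)\,\dd\nu(\alpha)$ for a finite signed measure $\nu$ of total mass zero. This function vanishes at every observed index and not at zero. Identification must therefore come from the joint distribution of several periods.

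\section{Inversion from pairs of periods}\label{sec:pairs}

Fix a path $x=(x_1,\dots,x_T)$. We call $m:\{0,1\}^T\to\R$ an \emph{$(\varepsilon,M)$-inverse} if
\[
\sup_{\alpha\in\mathcal A}\Big|\sum_y m(y)f(y\,|\,x,\alpha)-\mu(\alpha)\Big|\le\varepsilon,
\qquad \max_y|m(y)|\le M .
\]
If there is one for every path, the sample mean of $m(Y_i,X_i)$ has root mean squared error (RMSE) at most $\varepsilon+M/\sqrt n$. For a signed measure $\nu$, let $\|\nu\|$ be its total variation norm and put $\Delta(\nu)=\sum_y|\int f(y\,|\,x,\alpha)\,\dd\nu(\alpha)|$.

\begin{lemma}\label{lem:dual}
If $|\int\mu\,\dd\nu|\le\varepsilon\|\nu\|+M\Delta(\nu)$ for all finitely supported $\nu$ on $\mathcal A$, then an $(\varepsilon,M)$-inverse exists.
\end{lemma}

Write $\tau=\gamma T$. A \emph{late pair} is a pair of periods with $3T/4<s<t\le T$. Its \emph{midpoint} is $(x_s+x_t)/2$ and its \emph{gap} is $|x_t-x_s|$. With Gaussian errors, the probabilities of $Y_s=Y_t=0$ are local averages of a single entire transform of the mixing distribution. Each average is concentrated within a distance of order $1/\tau$ of the midpoint. When $k$ pairs share a midpoint and have different gaps, together they control the transform over a distance of order $k/\tau$. This suggests the following definition.

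\begin{definition}\label{def:rich}
For a midpoint $b$, let $k(b)$ be the number of distinct gaps in $\{\gamma,2\gamma,\dots\}$ among the late pairs with midpoint $b$, or $1$ if there are none. Put
\[
\mathcal E=\bigcup_b\,[\,b,\ b+k(b)/\tau\,].
\]
The path is \emph{$\kappa$-rich} if the Lebesgue measure of $\mathcal E$ satisfies $|\mathcal E|\ge\kappa\tau$.
\end{definition}

\begin{lemma}\label{lem:rich}
Let Assumption~\ref{ass:trend} hold.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{ass:discrete}, every path with $T\ge8d$ is $\kappa$-rich, with $\kappa=\{64d^2(\gamma^2+2)\}^{-1}$.
\item Suppose that, given $A$, the $Z_t$ are independent with densities bounded by a fixed constant. Then there are $\kappa,c>0$ such that, for large $T$, the path is $\kappa$-rich with probability at least $1-e^{-cT}$.
\end{enumerate}
\end{lemma}

On a rich path, the difference between two observationally equivalent distributions has a transform that behaves as if it had of the order of $T^2$ zeros in an interval of length $\tau$. An entire function of moderate growth with that many zeros is very small. Bounded support guarantees moderate growth. Without it, we obtain moderate growth by restricting attention to units with outcome one throughout a block of earlier periods.

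\section{Asymptotic theory}\label{sec:theory}

\subsection{Bias}

\begin{theorem}\label{thm:bias}
Consider the probit model under Assumption~\ref{ass:trend}, and fix $\kappa>0$. There are $c,C,T_0>0$ such that the following holds for every $T\ge T_0$ and every $\kappa$-rich path.
\begin{enumerate}[(i)]
\item If $\mathcal A=[-\bar\alpha,\bar\alpha]$, there is an $(e^{-cT^2\log T},e^{CT^2})$-inverse. The constants depend only on $(\gamma,K,\kappa,\bar\alpha)$.
\item If $\mathcal A=\R$, there is an $(e^{-cT^2},e^{CT^2})$-inverse. The constants depend only on $(\gamma,K,\kappa,x_*)$.
\end{enumerate}
\end{theorem}

In particular, given a rich path, the identified set for the conditional average effect has length at most $2e^{-cT^2}$, whatever the distribution of $A$.

\begin{corollary}\label{cor:id}
Under the conditions of Lemma~\ref{lem:rich}(i), the probit distribution of $(Y_t)_{t\ge1}$ given $X=x$ determines $\pi_0(\cdot\,|\,x)$ among all distributions on $\R$, for every infinite path $x$. Under those of Lemma~\ref{lem:rich}(ii), it does so for almost every path.
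\end{corollary}

\begin{remark}[Treatment effects]
The constants in Theorem~\ref{thm:bias}(i) do not involve $x_*$, which may therefore depend on $x$ and $T$. By linearity, our upper bounds for bounded fixed effects also cover treatment effects averaged over all periods, as in Example~1 of BDPW.
\end{remark}

\subsection{Rates of convergence}

With bounded fixed effects, the exponent of the bias exceeds the exponent of the size of $m$ by a factor of order $\log T$. This factor produces a nearly parametric rate.

\begin{theorem}\label{thm:rate}
Consider the probit model under Assumptions~\ref{ass:trend} and~\ref{ass:discrete}. There are constants $c,C>0$ and estimators whose RMSE satisfies the following bounds for large $n$, uniformly over the distribution of $(X,A)$.
\begin{enumerate}[(i)]
\item If $\mathcal A=[-\bar\alpha,\bar\alpha]$ and $T\ge C(\log n/\log\log n)^{1/2}$, the RMSE is at most $n^{-1/2+C/\log\log n}$.
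\item If $\mathcal A=\R$ and $T\ge\sqrt{\log n}$, the RMSE is at most $n^{-c}$.
\end{enumerate}
\end{theorem}

AOI gives an explicit estimator that does not use these constants. Fix a positive prior density $\pi_{\rm prior}(\cdot\,|\,x)$ on $\mathcal A$, with predictive distribution $p_{\rm prior}$. Define $\mathbf S:L^2(p_{\rm prior})\to L^2(\pi_{\rm prior})$ by $\mathbf Sm=\sum_ym(y)f(y\,|\,x,\cdot)$. Its adjoint $\mathbf S^*$ takes posterior means. The $q$-th iterate of BDPW is
\[
\widehat\mu^{(q)}=\frac1n\sum_{i=1}^n w^{(q)}(Y_i,X_i),\qquad
w^{(q)}=\sum_{r=0}^q(I-\mathbf S^*\mathbf S)^r\,\mathbf S^*\mu ,
\]
and the AOI estimator $\widehat\mu^{(\infty)}$ is its limit as $q\to\infty$ (their Lemma~2).

\begin{corollary}\label{cor:aoi}
In the setting of Theorem~\ref{thm:rate}, suppose that $\pi_0(\cdot\,|\,x)\le D\,\pi_{\rm prior}(\cdot\,|\,x)$ for all $x$. Then $\widehat\mu^{(n-1)}$ satisfies the bounds of Theorem~\ref{thm:rate} multiplied by $2\sqrt D$. The absolute bias of $\widehat\mu^{(\infty)}$ is at most $\sqrt D\,e^{-cT^2\log T}$ in case (i) and $\sqrt D\,e^{-cT^2}$ in case (ii).
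\end{corollary}

\subsection{Lower bounds}

Even if the $A_i$ were observed, the minimax RMSE over a nondegenerate interval would be of order $n^{-1/2}$, because the problem contains the estimation of a Bernoulli mean. The exponent in Theorem~\ref{thm:rate}(i) is thus optimal. The next result shows that it cannot be reached without a restriction on the fixed effects.

\begin{theorem}\label{thm:lower}
In the probit model, let all units share a path $(x_t)_{t\ge1}$ satisfying Assumption~\ref{ass:trend}, and let $x_*\notin\{x_t:t\ge1\}$. There is $C>0$ such that, for large $n$ and every $T\le\infty$,
\[
\inf_{\widehat\mu}\ \sup_{\pi_0}\ \big\{\E(\widehat\mu-\mu_0)^2\big\}^{1/2}\ \ge\ n^{-1/4}e^{-C\sqrt{\log n}} .
\]
The infimum is over all estimators. The supremum may be restricted to distributions on $[0,\sqrt{\log n}\,]$.
\end{theorem}

The difficulty comes from units that almost always have outcome one. If such a unit has a zero with small probability $\beta$, it contributes to $1-\mu_0$ at roughly order $\beta$. Single zeros cannot determine this contribution, and pairs of zeros occur only at order $\beta^2$. Setting $\beta^2=n^{-1/2}$ gives the exponent.

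\section{Links with logistic-type tails}\label{sec:links}

We now consider strictly increasing distribution functions of the form
\begin{equation}\label{eq:link}
1-F(u)=R(e^{-u}),\qquad R\text{ holomorphic near }[0,\infty],\qquad R'(0)\ne0,
\end{equation}
where $[0,\infty]$ is viewed as a closed arc of the Riemann sphere. The logit has $R(v)=v/(1+v)$. The hyperbolic secant distribution has $R(v)=\frac2\pi\arctan v$. A logistic error plus an independent uniform shock on $[-\epsilon,\epsilon]$ has $R(v)=\frac1{2\epsilon}\log\frac{1+ve^{\epsilon}}{1+ve^{-\epsilon}}$.

\begin{theorem}\label{thm:links}
Let $F$ satisfy \eqref{eq:link}, and fix any infinite path satisfying Assumption~\ref{ass:trend}. The map from distributions of $A$ on $\R$ to distributions of $(Y_t)_{t\ge1}$ is injective if and only if $R$ is not a rational function. In the logit model with $x_*\notin\{x_t:t\ge1\}$, there are two smooth densities, each at most $2\phi$, with the same outcome distribution and different values of $\mu_0$.
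\end{theorem}

The logit failure is a form of the classical indeterminacy of moment problems with lognormal tails, and we include it for contrast. The substantive half of the theorem is that every non-rational link in the class escapes it. There is no conflict with the theorems of BDPW, whose general bias bound is stated in terms of two approximation errors. In the trending logit model on $\R$, neither error need vanish.

\section{Conclusion}\label{sec:conclusion}

In the trending probit model with known coefficients, discrete covariates and bounded fixed effects, the inability to estimate $A_i$ costs at most a factor $n^{o(1)}$ in estimating average effects. With unrestricted fixed effects and an unobserved index value, it costs at least half of the exponent.

We have not found the exact exponent in the unrestricted case, nor decided whether the rate $n^{-1/2}$ itself is attainable in the bounded case. For continuous covariates we prove bias bounds and identification, but no polynomial rate in $n$. We also do not treat estimated coefficients. The constants in our proofs are far from sharp and give no guidance at practical sample sizes.

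\begin{thebibliography}{99}
\bibitem[Beyhum et~al.(2026)]{BDPW} Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\bibitem[Bonhomme(2012)]{Bonhomme} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80.
\bibitem[Botosaru et~al.(2026)]{BLM} Botosaru, I., Loh, I., and Muris, C. (2026). An adversarial approach for models with a linear-in-measures representation: Identification, computation, and inference. arXiv:2609.32076.
\bibitem[Chamberlain(2010)]{Chamberlain} Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica}, 78.
\bibitem[Chernozhukov et~al.(2013)]{CFHN} Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81.
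\bibitem[Cressie and Holland(1983)]{CH} Cressie, N. and Holland, P.~W. (1983). Characterizing the manifest probabilities of latent trait models. \emph{Psychometrika}, 48.
\bibitem[Davezies et~al.(2021)]{DDL} Davezies, L., D'Haultf{\oe}uille, X., and Laage, L. (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.
\bibitem[Dhaene and Weidner(2023)]{DW} Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
\bibitem[Donoho and Liu(1991)]{DL} Donoho, D.~L. and Liu, R.~C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19.
\bibitem[Engl et~al.(1996)]{EHN} Engl, H.~W., Hanke, M., and Neubauer, A. (1996). \emph{Regularization of Inverse Problems}. Kluwer.
\bibitem[Karlin(1968)]{Karlin} Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
\bibitem[Lee and Kennedy(2026)]{LK} Lee, J. and Kennedy, E.~H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
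\bibitem[Pakel and Weidner(2023)]{PW} Pakel, C. and Weidner, M. (2023). Bounds on average effects in discrete choice panel data models. arXiv:2309.09299.
\bibitem[Pommerenke(1960)]{Pommerenke} Pommerenke, C. (1960). \"Uber die analytische Kapazit\"at. \emph{Archiv der Mathematik}, 11.
\bibitem[Tsybakov(2009)]{Tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\appendix
\section{Proofs}

The positive constants $c$ and $C$ may change from line to line.

\subsection{Proofs of the results of Section~\ref{sec:pairs}}

\subsubsection{Proof of Lemma~\ref{lem:dual}}

Let $\mathbf F\nu$ be the vector with entries $\int f(y\,|\,x,\alpha)\,\dd\nu(\alpha)$. By the Hahn--Banach theorem, the functional $(\nu,\mathbf F\nu)\mapsto\int\mu\,\dd\nu$ extends to a linear functional $\ell$ on all pairs $(\nu,p)$ with $|\ell(\nu,p)|\le\varepsilon\|\nu\|+M\|p\|_1$. Put $m(y)=\ell(0,e_y)$, where $e_y$ is a unit vector. Then $|m|\le M$, and $\mu(\alpha)-\sum_ym(y)f(y\,|\,x,\alpha)=\ell(\delta_\alpha,0)$ has modulus at most $\varepsilon$. \qed

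\subsubsection{Proof of Lemma~\ref{lem:rich}}

(i) Some value $z$ is taken in at least $T/(4d)\ge2$ of the periods in $(3T/4,T]$. These periods form at least $T^2/(64d^2)$ late pairs, with midpoints $z+\gamma(s+t)/2$ and gaps $\gamma(t-s)$. Let $k'(b)$ count those with midpoint $b$. Their gaps are distinct, so $k'(b)\le\min\{k(b),T\}$. The intervals $[b,b+k'(b)/\tau]$ have length at most $1/\gamma$ and left endpoints at least $\gamma/2$ apart. Each point thus lies in at most $1+2/\gamma^2$ of them. Their total length is at least $\tau/(64d^2\gamma^2)$, which gives the claim.

(ii) Condition on $A$. There are $P\ge T^2/64$ late pairs, with midpoints $b_1,\dots,b_P$. Let $Q=\sum_j\mathbf 1_{[b_j,b_j+1/\tau]}$ and $\mathcal E'=\{Q>0\}\subset\mathcal E$. For a given $j$, only $O(T)$ pairs $j'\ne j$ can satisfy $|b_j-b_{j'}|\le1/\tau$, because their sums of periods must differ by $O(1)$. Each does so with probability $O(1/\tau)$, because it contains a period outside pair $j$. Hence $\E\int Q^2\le CP/\tau$, while $\int Q=P/\tau$. The Cauchy--Schwarz and Jensen inequalities give
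\[
\E|\mathcal E'|\ge\frac{(P/\tau)^2}{\E\int Q^2}\ge cT .
\]
Changing one $Z_t$ moves at most $T$ intervals, and so changes $|\mathcal E'|$ by at most $1/\gamma$. McDiarmid's bounded differences inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}

\subsubsection{Notation}

Throughout, $T$ is large and $\eta=1/2000$. Then $\mathcal E\subset[\tau/2,3\tau/2]$, all gaps are at most $\tau/3$, and $k(b)\le T$. In particular $\kappa\le1$. We use the variable $u=-\alpha$, so that $Y_t=0$ has probability $\Phi(u-x_t)$ and $\mu=\Phi(x_*-u)$.

Let $\sigma$ be a real signed measure with $\|\sigma\|\le1$, and let $\xi,\xi'$ be independent $\mathcal N(0,1/2)$ variables. Define
\[
N(u)=\sigma((u,\infty)),\qquad
L(\zeta)=\frac1{\sqrt\pi}\int e^{2\zeta u-u^2}N(u)\,\dd u,\qquad
J(\zeta)=e^{-\zeta^2}L(\zeta).
\]
The function $L$ is entire and real on $\R$, and $|L(\zeta)|\le e^{(\re\zeta)^2}$. For real $\zeta$ we have $J(\zeta)=\E N(\zeta+\xi)$, so $|J(\zeta)|\le1$. Fubini's theorem gives $\int\mathbb P(G<u)\,\dd\sigma(u)=\E N(G)$ for any random variable $G$. Taking $G=x_*+\xi+\xi'$ yields
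\begin{equation}\label{eq:target}
\int\mu\,\dd\sigma=\sigma(\R)-\E J(x_*+\xi).
\end{equation}
For a late pair with midpoint $b$ and gap $\lambda$, take $G=\max(x_s+U_s,x_t+U_t)$. It has the law of $b+\xi+|\lambda/2+\xi'|$. The last term has density $2\pi^{-1/2}e^{-y^2-\lambda^2/4}\cosh(\lambda y)$ on $y>0$. Therefore
\begin{equation}\label{eq:pair}
\int\Phi(u-x_s)\Phi(u-x_t)\,\dd\sigma(u)
=\frac{2e^{-b^2-\lambda^2/4}}{\sqrt\pi}\int_0^\infty\cosh(\lambda y)\,e^{-2y^2-2by}L(b+y)\,\dd y .
\end{equation}
Let $\Delta_2(\sigma)$ be the largest modulus of \eqref{eq:pair} over all late pairs.

We use two results proved in Section~\ref{app:aux}. Lemma~\ref{lem:potential} provides a positive measure $\varrho$ on $\mathcal E$, of mass at least $\kappa\tau/4$, whose potential $V(\zeta)=\int\log|\zeta-s|\,\dd\varrho(s)$ is $1$-Lipschitz. Lemma~\ref{lem:local} gives $|L(\zeta_0)|\le e^{3\tau^2}\Delta_2(\sigma)$ at any $\zeta_0\in\mathcal E$ such that
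\begin{equation}\label{eq:growth}
|L(\zeta)|\le|L(\zeta_0)|\,e^{2\eta\tau|\zeta-\zeta_0|}
\quad\text{whenever }\zeta\in[\tau/2,\infty)\text{ or }|\zeta-\zeta_0|\le\tau/4 .
\end{equation}

\subsubsection{Proof of part (i)}

Let $\nu$ be supported in $[-\bar\alpha,\bar\alpha]$ with $\|\nu\|=1$, and put $\sigma=\{\nu-\nu(\R)\delta_0\}/2$. Since $|\nu(\R)|\le\Delta(\nu)$, we have $\Delta_2(\sigma)\le\Delta(\nu)$. Since $\sigma(\R)=0$, the function $N$ vanishes outside $[-\bar\alpha,\bar\alpha]$, and $|L(\zeta)|\le e^{2\bar\alpha|\zeta|}$.

The function $\log|L|-\eta\tau V$ is subharmonic off $\mathcal E$. Its maximum over the disc $|\zeta|\le\tau^2$ is therefore attained at a point $\zeta_0$ on the boundary circle or in $\mathcal E$.

\emph{Case 1: $|\zeta_0|=\tau^2$.} For $|\zeta|\le\tau^{3/2}$ and $s\in\mathcal E$ we have $|\zeta-s|/|\zeta_0-s|\le4\tau^{-1/2}$. Hence, for such $\zeta$,
\[
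|L(\zeta)|\le e^{2\bar\alpha\tau^2}\big(4\tau^{-1/2}\big)^{\eta\kappa\tau^2/4}\le e^{-c\tau^2\log\tau}.
\]

\emph{Case 2: $\zeta_0\in\mathcal E$.} The Lipschitz property gives $|L(\zeta)|\le|L(\zeta_0)|e^{\eta\tau|\zeta-\zeta_0|}$ on the disc. If $|L(\zeta_0)|\ge e^{-\tau^{5/2}}$, this also holds for real $\zeta\ge\tau^2$, where $2\bar\alpha\zeta+\tau^{5/2}\le\eta\tau(\zeta-\zeta_0)$. Then \eqref{eq:growth} is satisfied. In either event,
\[
|L(\zeta_0)|\le e^{-\tau^{5/2}}+e^{3\tau^2}\Delta(\nu).
\]
For real $\zeta$ in the disc, $|J(\zeta)|\le|L(\zeta_0)|e^{-\zeta^2+\eta\tau|\zeta-\zeta_0|}\le e^{\tau^2}|L(\zeta_0)|$.

For real $|\zeta|>\tau^{3/2}$ we always have $|J(\zeta)|\le e^{-\zeta^2+2\bar\alpha|\zeta|}\le e^{-\tau^3/2}$. Thus, in both cases,
\[
\sup_\R|J|\le e^{-c\tau^2\log\tau}+e^{4\tau^2}\Delta(\nu).
\]
By \eqref{eq:target}, $|\int\mu\,\dd\nu|\le2\sup_\R|J|+\Delta(\nu)$ for every $x_*$. Homogeneity and Lemma~\ref{lem:dual} finish the proof. \qed

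\subsubsection{Proof of part (ii)}

We show that $\|\nu\|\le1$ and $\Delta(\nu)\le e^{-5\tau^2}$ imply $|\int\mu\,\dd\nu|\le e^{-cT^2}$. By homogeneity, every $\nu$ then satisfies $|\int\mu\,\dd\nu|\le e^{-cT^2}\|\nu\|+e^{5\tau^2}\Delta(\nu)$, and Lemma~\ref{lem:dual} applies.

\medskip\noindent\textbf{Step 1 (Truncation).}
Put $a=\eta\kappa\tau/512$ and
\[
W(u)=\prod_{t:\ a<\gamma t\le2a}\Phi(x_t-u),\qquad
\dd\sigma=W(u)\,\mathbf 1\{u\le4a\}\,\dd\nu .
\]
The product involves at least $a/(2\gamma)$ periods. None is late, and all have $x_t\in[3a/4,3a]$. For $u>4a$ we get $W(u)\le e^{-a^3/(4\gamma)}\le e^{-5\tau^2}$. Both $W$ and its product with the integrand on the left of \eqref{eq:pair} are probabilities of events in $Y$. Their $\nu$-integrals are thus at most $\Delta(\nu)$ in modulus, and
\begin{equation}\label{eq:small}
|\sigma(\R)|\le2e^{-5\tau^2},\qquad \Delta_2(\sigma)\le2e^{-5\tau^2}.
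\end{equation}
For large $T$ we have $|x_*|\le a/12$. If $u\le a/2$, then $1-W(u)\le T\Phi(-a/4)$. If $u>a/2$, then $\mu\le\Phi(-a/4)$. Hence
\begin{equation}\label{eq:trunc}
\Big|\int\mu\,\dd\nu-\int\mu\,\dd\sigma\Big|\le Te^{-a^2/32}.
\end{equation}
Finally, $N$ vanishes above $4a$, so $|L(\zeta)|\le e^{8a\re\zeta}$ for $\re\zeta\ge0$.

\medskip\noindent\textbf{Step 2 (The right half-plane).}
Let $g(\zeta)=V(-\zeta)-V(\zeta)$. It is $2$-Lipschitz, vanishes on the imaginary axis and at infinity, and is harmonic on $\{\re\zeta>0\}\setminus\mathcal E$. We claim that
\[
\Psi(\zeta):=\log|L(\zeta)|-8a\re\zeta+\tfrac12\eta\tau g(\zeta)\le0\qquad\text{for }\re\zeta\ge0 .
\]
The function $\Psi$ is subharmonic off $\mathcal E$, with upper limit at most zero on the imaginary axis and at infinity. If the claim fails, $\Psi$ therefore attains a positive maximum at some $\zeta_0\in\mathcal E$. As $8a\le\eta\tau$, the inequality $\Psi(\zeta)\le\Psi(\zeta_0)$ implies \eqref{eq:growth}. Lemma~\ref{lem:local} and \eqref{eq:small} give $|L(\zeta_0)|\le2e^{-2\tau^2}$. But $\Psi(\zeta_0)>0$ and $g(\zeta_0)\le2\zeta_0$ give $|L(\zeta_0)|\ge e^{-\eta\tau\zeta_0}\ge e^{-\tau^2}$. This contradiction proves the claim.

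For $\re\zeta\ge0$, $|\zeta|<\tau/2$ and $s\in\mathcal E$,
\[
\log\frac{|\zeta+s|}{|\zeta-s|}=-\frac12\log\Big(1-\frac{4s\re\zeta}{|\zeta+s|^2}\Big)
\ge\frac{2s\re\zeta}{|\zeta+s|^2}\ge\frac{\re\zeta}{4\tau}.
\]
Thus $g(\zeta)\ge\kappa\re\zeta/16$ on this half-disc. By the choice of $a$, the claim gives $|L(\zeta)|\le e^{-8a\re\zeta}$ there.

\medskip\noindent\textbf{Step 3 (A neighborhood of the origin).}
On the circle $\zeta=ae^{i\vartheta}$, the function $\log|L|$ is at most $-8a^2\cos\vartheta$ on the right half and at most $a^2\cos^2\vartheta$ on the left half. At points with $|\zeta|\le a/3$, the Poisson kernel of this circle lies between $1/2$ and $2$. At such points,
\[
\log|L(\zeta)|\le-\frac12\cdot\frac{8a^2}{\pi}+2\cdot\frac{a^2}4\le-\frac{a^2}2 .
\]
It follows that $|\E J(x_*+\xi)|\le e^{-a^2/2}+\mathbb P(|\xi|>a/4)\le2e^{-a^2/16}$. Combining this with \eqref{eq:target}, \eqref{eq:small} and \eqref{eq:trunc} gives $|\int\mu\,\dd\nu|\le e^{-cT^2}$. \qed

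\subsubsection{Auxiliary lemmas}\label{app:aux}

The first lemma uses the function with which \citet{Pommerenke} computed the analytic capacity of a subset of the line.

\begin{lemma}\label{lem:potential}
Let $\mathcal E\subset\R$ be a finite union of nondegenerate compact intervals. There is a positive measure $\varrho$ on $\mathcal E$, of mass $|\mathcal E|/4$, such that $V(\zeta)=\int\log|\zeta-s|\,\dd\varrho(s)$ is $1$-Lipschitz on $\mathbb C$.
\end{lemma}

\begin{proof}
Let $\varphi(\zeta)=\tanh\{\frac14\int_{\mathcal E}(\zeta-s)^{-1}\dd s\}$. In the upper half-plane the integral has imaginary part in $(-\pi,0)$, so $|\varphi|<1$ and $\im\varphi<0$ there. The function $\varphi$ is holomorphic off $\mathcal E$ and real on $\R\setminus\mathcal E$, and $\zeta\varphi(\zeta)\to|\mathcal E|/4$ at infinity. The Nevanlinna representation and Stieltjes inversion give $\varphi(\zeta)=\int(\zeta-s)^{-1}\dd\varrho(s)$, where $\varrho\ge0$ is supported on $\mathcal E$, has mass $|\mathcal E|/4$, and has a bounded density. So $V$ is continuous, and $|\nabla V|=|\varphi|\le1$ off the real line.
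\end{proof}

\begin{lemma}\label{lem:sign}
Let $0<\lambda_0<\dots<\lambda_r$ and $0<v_1<\dots<v_r$, with $r\ge1$. Some linear combination of the functions $\cosh(\lambda_jv)$ equals $\Gamma(v)\prod_{i=1}^r(v^2-v_i^2)$, where $\Gamma$ is the moment generating function of a symmetric probability measure on $[-\lambda_r,\lambda_r]$.
\end{lemma}

\begin{proof}
Choose a nonzero combination that vanishes at $v_1,\dots,v_r$, and hence at their negatives. It is the transform $\widehat\rho(v)=\int e^{vs}\dd\rho(s)$ of a signed measure with at most $2r+2$ atoms, and so with at most $2r+1$ sign changes.

Suppose that a nonzero measure $\rho$ on $[-\lambda_r,\lambda_r]$ has $j$ sign changes, and that $\widehat\rho(v')=0$ for a real $v'$. The function $G(s)=\int_{(s,\infty)}e^{v's'}\dd\rho(s')$ vanishes outside that interval and is monotone on $j+1$ consecutive pieces. It has no sign change on the first or last piece, so it has at most $j-1$ in all. By Fubini's theorem, the density $e^{-v's}G(s)$ has transform $\widehat\rho(v)/(v-v')$.

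Applying this step at the $2r$ points $\pm v_i$ leaves a nonzero density with at most one sign change. Its transform is even, so the density is even and therefore has constant sign. It remains to normalize it.
\end{proof}

\begin{lemma}\label{lem:local}
For $T\ge T_0(\gamma,K)$, if $\zeta_0\in\mathcal E$ satisfies \eqref{eq:growth}, then $|L(\zeta_0)|\le e^{3\tau^2}\Delta_2(\sigma)$.
\end{lemma}

\begin{proof}
We may assume $L(\zeta_0)\neq0$. Choose a midpoint $b$ with $\zeta_0\in[b,b+\ell]$, where $k=k(b)$ and $\ell=k/\tau\le1/\gamma$. Put
\[
h(v)=\frac{L(b+\ell v)}{L(\zeta_0)},\qquad v_0=\frac{\zeta_0-b}{\ell}\in[0,1].
\]
Then $h(v_0)=1$, and $|h(v)|\le e^{2\eta k|v-v_0|}$ for real $v\ge0$ and for complex $|v-v_0|\le60$. We shall combine the pairs with midpoint $b$ into a kernel with the same sign changes as $h$ on $[0,10]$.

\medskip\noindent\textbf{Step 1 (Zeros of $h$).}
Let $\beta_1,\dots,\beta_p$ be the zeros of $h$ in $|v-v_0|\le20$, with multiplicity. Jensen's formula at radius $20e$ gives $p\le109\eta k<k$. Write
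\[
h(v)=h_1(v)\prod_{i=1}^p\frac{v-\beta_i}{v_0-\beta_i}.
\]
On $|v-v_0|=40$ each fraction has modulus at least one, so $|h_1|\le e^{80\eta k}$ inside that circle. The function $80\eta k-\log|h_1|$ is nonnegative and harmonic in $|v-v_0|<20$, and equals $80\eta k$ at $v_0$. By Harnack's inequality it is at most $240\eta k$ for $|v-v_0|\le10$. Hence
\begin{equation}\label{eq:hlower}
|h(v)|\ge e^{-160\eta k}\prod_{i=1}^p\frac{|v-\beta_i|}{20},\qquad 0\le v\le10 .
\end{equation}

\noindent\textbf{Step 2 (The kernel).}
Let $v_1,\dots,v_r$ be the points of $(0,10)$ where $h$ changes sign, so that $r\le p\le k-1$. There are gaps $\lambda_0,\dots,\lambda_r$ of pairs with midpoint $b$, and coefficients $c_j$, such that
\[
P(v):=\sum_{j=0}^rc_j\cosh(\lambda_j\ell v)=\Gamma(v)\prod_{i=1}^r\frac{v^2-v_i^2}{100},
\]
where $1\le\Gamma(v)\le e^{kv/3}$ for $v\ge0$ and $|\Gamma|\le1$ on the imaginary axis. If $r=0$, take any gap and $c_0=1$. If $r\ge1$, then $k\ge2$, and we apply Lemma~\ref{lem:sign} to the numbers $\lambda_j\ell\le k/3$, for $r+1$ distinct gaps in $\{\gamma,2\gamma,\dots\}$.

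In the second case $P(iv)$ is a cosine polynomial with half-period $\pi/(\gamma\ell)\le\pi T$. Its modulus is at most $(1+v^2/100)^r$. The formula for Fourier coefficients shows that, in both cases,
\begin{equation}\label{eq:coef}
\sum_j|c_j|\le2T(1+T^2)^T .
\end{equation}

\noindent\textbf{Step 3 (No cancellation).}
The product $Ph$ has constant sign on $[0,10]$. For every complex $\beta$ we have $\int_1^2\log|v-\beta|\,\dd v\ge-\log(2e)$. Jensen's inequality and \eqref{eq:hlower} therefore give
\[
\int_1^2|Ph|\,\dd v\ge e^{-160\eta k}(40e)^{-p}(200e)^{-p}\ge e^{-160\eta k-11p}\ge e^{-k}.
\]
For $v\ge10$ we have $|Ph|\le e^{kv/3}(v/10)^{2r}e^{2\eta kv}\le e^{kv/2}$. Let $\omega(v)=e^{-2\ell^2v^2-2b\ell v}$, and note that $k\le2b\ell\le3k$. This weight decreases, and $\omega(v)\le\omega(2)e^{-k(v-2)}$ for $v\ge2$. It follows that
\[
\Big|\int_0^\infty Ph\,\omega\,\dd v\Big|\ge\omega(2)\big(e^{-k}-2e^{-3k}\big)\ge\tfrac12e^{-8/\gamma^2-7k}.
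\]
On the other hand, substituting $y=\ell v$ in \eqref{eq:pair} gives
\[
|L(\zeta_0)|\,\Big|\int_0^\infty Ph\,\omega\,\dd v\Big|
\le\frac{\sqrt\pi}{2\ell}\sum_j|c_j|\,e^{b^2+\lambda_j^2/4}\,\Delta_2(\sigma).
\]
Here $b^2+\lambda_j^2/4\le2.3\tau^2$. By \eqref{eq:coef}, $k\le T$ and $1/\ell\le\tau$, all other factors are $e^{O(T\log T)}$. The result follows.
\end{proof}

\subsection{Proofs of the remaining results of Section~\ref{sec:theory}}

\subsubsection{Proof of Corollary~\ref{cor:id}}

By Lemma~\ref{lem:rich}, and the Borel--Cantelli lemma in case (ii), the path is rich for all large $T$. By Theorem~\ref{thm:bias}(ii), two observationally equivalent distributions give the same integral to $\Phi(\alpha+x_*)$ for every $x_*$. Their convolutions with the standard normal law coincide, so they are equal. \qed

\subsubsection{Proof of Theorem~\ref{thm:rate}}

Apply Lemma~\ref{lem:rich}(i) and Theorem~\ref{thm:bias} to the first $T'\le T$ periods of each of the finitely many paths. The RMSE of the resulting sample mean is at most $\varepsilon+M/\sqrt n$.

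In case (i) take $T'=\lceil C_1(\log n/\log\log n)^{1/2}\rceil$. For large $n$ we have $\log T'\ge\frac13\log\log n$, so $\varepsilon\le n^{-1/2}$ if $C_1$ is large enough. Also $M=n^{O(1/\log\log n)}$. In case (ii) take $T'=\lfloor c_1\sqrt{\log n}\rfloor$, with $c_1\le1$ so small that $M\le n^{1/4}$. Then $\varepsilon\le n^{-c}$. \qed

\subsubsection{Proof of Corollary~\ref{cor:aoi}}

Fix $x$ and an $(\varepsilon,M)$-inverse $m$, which may ignore the later periods. Write $\mu=\mathbf Sm+e$, so that $|e|\le\varepsilon$. The operator $\mathbf S$ is a contraction, and $\mu-\mathbf Sw^{(q)}=(I-\mathbf S\mathbf S^*)^{q+1}\mu$. For $\lambda\in[0,1]$,
\[
\sqrt\lambda\,(1-\lambda)^{q+1}\le(q+1)^{-1/2},\qquad 1-(1-\lambda)^{q+1}\le\min\{1,\sqrt{(q+1)\lambda}\}.
\]
The singular value decomposition of $\mathbf S$ therefore gives, in the two $L^2$ norms,
\[
\|\mu-\mathbf Sw^{(q)}\|\le\varepsilon+\frac M{\sqrt{q+1}},\qquad \|w^{(q)}\|\le M+\varepsilon\sqrt{q+1}.
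\]
Since $\pi_0\le D\pi_{\rm prior}$, the bias and the standard deviation of $w^{(q)}(Y,X)$ are at most $\sqrt D$ times these bounds. At $q=n-1$ the RMSE is at most $2\sqrt D(\varepsilon+M/\sqrt n)$, and we choose $m$ as in the preceding proof. For the bias of $\widehat\mu^{(\infty)}$, use all $T$ periods and let $q\to\infty$. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

It suffices to treat $T=\infty$. We again use $u=-\alpha$, and write $p_t(u)=\Phi(u-x_t)$.

\medskip\noindent\textbf{Step 1 (Two distributions).}
For large $r$, put $k=\lceil(r+K)/\gamma\rceil$ and $h=1/(k+1)$. Let $\psi$ be the convolution of the uniform density on $[-h,0)$ with the measures $\delta_0-e^{x_th}\delta_{-h}$, $t=1,\dots,k$. It is a step function supported in $[-1,0]$, with total variation at most $e^{Cr}$, and
\[
\widehat\psi(\zeta)=\int e^{\zeta u}\psi(u)\,\dd u=\frac{1-e^{-\zeta h}}{\zeta h}\prod_{t=1}^k\big(1-e^{(x_t-\zeta)h}\big).
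\]
The numbers $(x_t-x_*)h$ are bounded, and $|x_t-x_*|\ge ct$. Hence $|\widehat\psi(x_*)|\ge c^kk!\,h^k\ge e^{-Cr}$.

The function $N(u)=e^{(u^2-r^2)/2}\psi(u+r)$ is supported in $[-r-1,-r]$ and has total variation at most $e^{Cr}$. The measure $\nu_0=-\dd N$ has mass zero and satisfies
\[
\int\Phi(u-\zeta)\,\dd\nu_0(u)=\int\phi(u-\zeta)N(u)\,\dd u=\phi(\zeta)e^{-r^2/2-r\zeta}\,\widehat\psi(\zeta).
\]
Put $\nu=\nu_0/(2\|\nu_0\|)$ and $\pi_\pm=\frac12\delta_0+|\nu|\pm\nu$. These are probability measures whose values of $\mu_0$ differ by at least $e^{-r^2/2-Cr}$. Moreover, $\int p_t\,\dd\nu=0$ for $t\le k$.

\medskip\noindent\textbf{Step 2 (Their outcome distributions).}
The set $S$ of periods with $Y_t=0$ is almost surely finite, with probabilities $f(S\,|\,u)=\prod_{t\in S}p_t(u)\prod_{t\notin S}\{1-p_t(u)\}$. Let $P_S=\prod_{t\in S}p_t(0)$. Then $\sum_SP_S<\infty$, and $S$ has probability at least $cP_S$ under both $\pi_+$ and $\pi_-$. On the support of $\nu$,
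\[
p_t(u)\le p_t(0)\,e^{-r^2/2-rx_t}\le\beta p_t(0),\qquad \beta:=e^{-r^2/2+Kr}\le1 .
\]
We claim that $d_S=\int f(S\,|\,u)\,\dd\nu(u)$ satisfies $|d_S|\le C\beta^2P_S$ for every $S$.
\begin{itemize}
\item If $|S|\ge2$, this follows from the last display.
\item If $S=\{t\}$ with $t>k$, it follows from the same display and $x_t\ge r$.
\item If $S=\{t\}$ with $t\le k$, use $\int p_t\,\dd\nu=0$ and $|f(S\,|\,u)-p_t(u)|\le p_t(u)\sum_sp_s(u)$.
\item If $S=\emptyset$, use $\sum_Sd_S=0$ and $P_\emptyset=1$.
\end{itemize}
The $\chi^2$ divergence between the two outcome distributions is thus at most $C\beta^4$.

\medskip\noindent\textbf{Step 3.}
Choose $r$ so that $C\beta^4=1/n$. Then $r^2=\frac12\log n+O(\sqrt{\log n})$, and $r+1\le\sqrt{\log n}$ for large $n$. The $\chi^2$ divergence between the two $n$-fold products is at most $e-1$. By the two-point method \citep[Theorem~2.2]{Tsybakov}, under one of the two distributions any estimator errs by half the difference in $\mu_0$ with probability bounded away from zero. That difference is at least $n^{-1/4}e^{-C\sqrt{\log n}}$. \qed

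\subsection{Proof of Theorem~\ref{thm:links}}

Put $v=e^{-\alpha}$, so that $Y_t=0$ has probability $R_t(v)=R(ve^{-x_t})$.

\paragraph{Failure of injectivity implies rationality.}
Let $\nu\ne0$ be the difference of two observationally equivalent distributions of $v$. The function $W=\prod_{t\ge2}(1-R_t)$ is positive and decays faster than any power of $v$. The odds $H=R/(1-R)$ satisfy $H(v)/v\to R'(0)$ as $v\to0$, and $H(v)\le C(v+v^p)$ for some $p\ge1$.

For finite $S\subset\{2,3,\dots\}$ and $j\in\{0,1\}$, the function $R_1^jW\prod_{t\in S}H(ve^{-x_t})$ is the probability of an event, so its $\nu$-integral is zero. Multiply by $\prod_{t\in S}e^{x_t}$ and let $\min S\to\infty$ with $|S|=k$ fixed. With $\dd\sigma=W\dd\nu$, dominated convergence gives
\[
\int v^kR_1(v)^j\,\dd\sigma(v)=0,\qquad k\ge0,\quad j=0,1 .
\]
The transforms $G_j(\zeta)=\int R_1^j\,(v-\zeta)^{-1}\dd\sigma$ are holomorphic off $[0,\infty)$. By the vanishing moments, $G_j(\zeta)=\zeta^{-k}\int v^kR_1^j\,(v-\zeta)^{-1}\dd\sigma$ for every $k$. They thus decay faster than any power along the negative axis. Also $G_0\not\equiv0$, because $\sigma\ne0$.

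Let $\Omega_\epsilon$ be the connected set of $\zeta$ with $\operatorname{dist}(\zeta,[0,\infty))<\epsilon$ or $|\zeta|>1/\epsilon$. Choose $\epsilon$ so that $R_1$ is bounded and holomorphic on $\Omega_{2\epsilon}$. The integrand in
\[
G(\zeta)=\int\frac{R_1(v)-R_1(\zeta)}{v-\zeta}\,\dd\sigma(v)
\]
is holomorphic in $\zeta\in\Omega_\epsilon$ and uniformly bounded. So $G$ is holomorphic on $\Omega_\epsilon$, including at infinity. Off $[0,\infty)$ it equals $G_1-R_1G_0$, so it vanishes to infinite order at infinity. Hence $G\equiv0$. The quotient $G_1/G_0$ therefore continues $R_1$ meromorphically to the whole sphere, and $R$ is rational.

\paragraph{Rationality implies failure of injectivity.}
Let $r_1,\dots,r_p\notin[0,\infty]$ be the poles of $R$, with multiplicity. Let $s_{jt}$ be the square root of $-r_je^{x_t}$ with positive real part. This family is closed under conjugation, and $\sum_{j,t}|s_{jt}|^{-1}<\infty$. The function
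\[
B(s)=\exp(-s^{1/2}-s^{-1/2})\prod_{j,t}\frac{1-s/s_{jt}}{1+s/s_{jt}}
\]
is thus holomorphic for $\re s>0$ and real for $s>0$. The product has modulus at most one on $\re s\ge0$. Define $\delta(\alpha)=\im B(ie^{-\alpha/2})$. It is smooth, and $|\delta(\alpha)|\le\exp\{-\sqrt2\cosh(\alpha/4)\}$.

Let $g$ be a rational function that is bounded on $[0,\infty]$. Integrating along the imaginary axis and closing the contour to the right shows that $\int g(e^{-\alpha})\delta(\alpha)\,\dd\alpha$ is a fixed nonzero multiple of the sum of the residues of $g(-s^2)B(s)/s$ in $\re s>0$.

If $g$ is constant or is a likelihood for some finite $T$, the zeros of $B$ cancel all poles and the integral vanishes. If $g(v)=s_0^2/(v+s_0^2)$ with $s_0>0$ and $B(s_0)\ne0$, the integral is nonzero. For small $\epsilon>0$, the functions $\phi\pm\epsilon\delta$ are therefore distinct densities, at most $2\phi$, with the same outcome distribution.

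In the logit model, $\mu$ is the last choice of $g$ with $s_0=e^{x_*/2}$, and the zeros of $B$ are the points $e^{x_t/2}$. The two values of $\mu_0$ thus differ whenever $x_*\notin\{x_t:t\ge1\}$. \qed

\end{document}
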